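# A backward-stable quantum algorithm for the $m$ extremal eigenvalues of any block-encoded matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods of dimensionality reduction keep $m$ extremal eigenvalues of an $M\times M$ matrix. If the matrix is not normal, its Hermitian dilation yields singular values instead, and quantum eigenvalue estimators pay for ill-conditioned eigenvectors. We give a quantum algorithm that needs no assumption on the spectrum. Given a block-encoding of any matrix $A$ with normalization one, it returns with probability at least $2/3$ the exact $m$ extremal eigenvalues of a single complex matrix within distance $\epsilon$ of $A$. They are ordered by real part or by modulus and counted with multiplicity. The algorithm uses $\sqrt{mM}\,\mathrm{poly}(\log M/\epsilon)$ calls to the block-encoding, a comparable number of gates, and no quantum random access memory. We also prove that $\Omega(\sqrt{mM}/\epsilon)$ calls are necessary for $\epsilon\le1/6$, so the dependence on $m$ and $M$ is optimal up to logarithms. The polynomial in $1/\epsilon$ has large degree, and eigenvectors are not computed.

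## I. INTRODUCTION

Quantum computers can extract spectral information from a matrix without reading all of its entries. This ability underlies quantum principal component analysis [1] and many later quantum algorithms for Dimensionality Reduction (DR).

A typical DR method selects $m$ extremal eigenvalues of an $M\times M$ matrix. In Matrix Exponential DR (MEDR) [2], that matrix is $e^{-S_2}e^{S_1}$. Li et al. [3] block-encode this product and combine phase estimation with minimum finding, at a cost of $\widetilde O(m\sqrt M/\epsilon)$ calls. When the product is not Hermitian, they pass to its Hermitian dilation. The dilation, however, reveals singular values, which in general do not determine the eigenvalues. A similarity transformation avoids the difficulty for symmetric $S_1$ and $S_2$. It is not available for general inputs, such as the matrix $S_1=X^TWX$ of the neighborhood-preserving example in [3].

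Several related problems have been solved. One extremal eigenvalue of a Hermitian matrix costs $\widetilde O(\sqrt M/\epsilon)$ calls [4]. The $m$ smallest entries of a list cost $\Theta(\sqrt{mM})$ queries [5], and this extends to approximately known entries [6]. For non-normal matrices, the estimators of [7, 8] have costs that grow with the condition number of an eigenvector or Jordan basis. The eigenprojection method of [9] needs a gap and a spectral-set condition. One can also test membership in the pseudospectrum [10], or decide stability under a promised margin [11]. We ask whether the $m$ extremal eigenvalues of an *arbitrary* matrix can be found at the rate that is optimal for a list.

Eigenvalues of general matrices can be exponentially sensitive. We therefore measure backward error, as classical eigensolvers do [12, 13]: the whole answer must be exact for one nearby matrix. This demands much more than $m$ points of the pseudospectrum. For example, $1/2$ is an eigenvalue of an exponentially small perturbation of a nilpotent Jordan block. Yet the trace shows that $M$ copies of $1/2$ have backward error at least $1/2$.

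Our contributions are the following.

(a) We find $m$ extremal eigenvalues with joint backward error $\epsilon$, measured relative to the normalization of the block-encoding, using $\sqrt{mM}\,\mathrm{poly}(\log M/\epsilon)$ calls. The algorithm is gate-efficient for every $1\le m\le M$. A lower bound matches its dependence on $m$ and $M$ up to logarithms.

(b) We prove a dimension-free anticoncentration bound for $\det(I+GT)$, with $G$ complex Gaussian and $T$ arbitrary. It lets us simulate the effect of a Gaussian perturbation on the spectrum without constructing that perturbation.

(c) We apply the algorithm to MEDR with possibly singular, nonsymmetric data matrices of norm at most one, and to sparse matrices. We also obtain a classical matrix-vector version in exact arithmetic.

Section II defines the problem and recalls block-encodings. Section III A gives the algorithm, and Sec. III B its complexity. Applications are in Sec. IV, a discussion in Sec. V and the conclusion in Sec. VI. The appendices prove the lemmas.

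## II. PRELIMINARIES

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|Z|=(Z^\dagger Z)^{1/2}$, and $\Delta$ for the Laplacian in $z\in\mathbb C$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. A quantity is *poly* if it is at most $C(\epsilon^{-1}\log M)^C$, and $O^*(\cdot)$ hides a poly factor. A *Ginibre matrix* has independent standard complex Gaussian entries, with $\mathbb E|G_{ij}|^2=1$.

### A. Extremal eigenvalue problem

A *score* is one of the four functions $\phi(z)=\pm\operatorname{Re}z,\ \pm|z|$. Each is 1-Lipschitz. If $\phi(z)<\phi(z')$, then $z$ can be moved a distance $\phi(z')-\phi(z)$ to a point of score $\phi(z')$.

**Definition 1.** A list $\lambda_1,\dots,\lambda_m$ is *$\epsilon$-extremal* for $A\in\mathbb C^{M\times M}$ and a score $\phi$ if the following holds for some complex $E$ with $\|E\|\le\epsilon$. The list extends to an enumeration $\lambda_1,\dots,\lambda_M$ of the eigenvalues of $A+E$, with algebraic multiplicity, such that $\phi(\lambda_1)\le\dots\le\phi(\lambda_M)$.

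### B. Block-encoding framework

**Definition 2.** A *block-encoding* of $Z$ with normalization $\alpha$ is a unitary whose top-left block is $Z/\alpha$. A *call* applies this unitary or its inverse, possibly controlled.

We use four standard facts. The first three are from [14]. The fourth is amplitude estimation [15], with the encoding applied to half of a maximally entangled state. Here $\widetilde O$ hides logarithms, including those of the inverse encoding error and failure probability.

- **(B1)** Products, adjoints, linear combinations and block matrices can be encoded with one call to each constituent. Normalizations multiply in products and add in sums.
- **(B2)** Let $\chi$ be an even real polynomial of degree $k$, bounded by one on $[-\alpha,\alpha]$. Then $\chi(|Z|)$ can be encoded with normalization one using $O(k)$ calls.
- **(B3)** If $\|Z\|\le\alpha'$, the normalization can be changed to $2\alpha'$ using $\widetilde O(1+\alpha/\alpha')$ calls. If $\|Z^{-1}\|\le\kappa$, then $Z^{-1}$ can be encoded with normalization $O(\kappa)$ using $\widetilde O(\alpha\kappa)$ calls.
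- **(B4)** If $Z$ has $n$ columns, then $\|Z\|_F$ can be estimated within $\gamma$ using $\widetilde O(1+\alpha\sqrt n/\gamma)$ calls.

As usual, the rotation angles in (B2) and (B3), which depend only on scalar parameters, are regarded as precomputed.

**Lemma 1** (Log-determinants). Let $Z$ be $n\times n$, encoded with normalization $\alpha$, and suppose $\|Z^{-1}\|_F\le W$. For $0<\beta\le1$, one can estimate $\log|\det Z|$ within $\beta$ using $\widetilde O(\alpha\sqrt n\,W\beta^{-3/2})$ calls.

*Proof.* See Appendix A.

## III. QUANTUM EXTRACTION OF EXTREMAL EIGENVALUES

**Theorem 1.** Let $M\ge2$, $1\le m\le M$ and $0<\epsilon\le1/2$, and fix a score. Suppose $A\in\mathbb C^{M\times M}$ has a block-encoding with normalization one and $n_A\ge1$ ancillas. Then a quantum algorithm outputs an $\epsilon$-extremal list with probability at least $2/3$. It uses $O^*(\sqrt{mM})$ calls, $O^*(n_A\sqrt{mM})$ further gates and classical operations, and $O^*(n_A)$ qubits.

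For normalization $\alpha$, the backward error is $\alpha\epsilon$. Any error in the encoding is added to it.

**Theorem 2.** For $\epsilon\le1/6$ and every score, this task requires $\Omega(\sqrt{mM}/\epsilon)$ calls, even for real diagonal $A$.

We prove correctness in Sec. III A. The resource bounds and Theorem 2 are proved in Sec. III B.

### A. The algorithm

There are three steps. Step 1 defines a Gaussian perturbation $B$ of $A$, acting on only $O^*(m)$ dimensions. Step 2 evaluates $\log|\det(B-z)|^2$ at poly many points, relative to a smooth background. Step 3 converts these values into eigenvalues. The errors of step 2 are large only where $B$ has many eigenvalues. There they can be absorbed by moving eigenvalues a short distance.

Set $\eta=c\epsilon$ and $J=\lceil C\log(M/\eta)\rceil$. Let $h$ be of order $c\eta^2/\log M$, with $\eta/(8h)$ an integer. The *coarse* and *fine* grids are the points of $(\eta/8)\mathbb Z^2$ and $h\mathbb Z^2$ in the disc $|z|\le4$. Let $g$ be the number of fine points, and put

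$$
d=\lceil CJh^{-2}(m+g\log M)\rceil=O^*(m),\qquad \tau=C_0\eta^2/d. \tag{1}
$$

The large constants $C_1,C_2$ below are fixed first, then $C_0$ (in Appendix F), and then the remaining constants.

#### 1. Compress the extremal part of the spectrum

**(1.1) Locate a crowded point.** By [14, Lemma 29], there is an even real polynomial $\chi$ of poly degree such that $|\chi|\le1$ on $[-5,5]$, $\chi\ge0.99$ on $[0,\eta]$, and $|\chi|\le\eta/M$ on $[2\eta,5]$. For each coarse point $a$, let

$$
\Pi_a=\chi(|A-a|),\qquad \Pi_a'=\chi(|(A-a)^\dagger|),\qquad N_a=\|\Pi_a\|_F^2=\|\Pi'_a\|_F^2 .
$$

Use (B4) to find $\hat N_a$ with $|\hat N_a^{1/2}-N_a^{1/2}|\le\sqrt m$. Call $a$ *crowded* if $\hat N_a\ge C_1d$. Crowded points then have $N_a/\hat N_a\in[0.9,1.1]$, and all others have $N_a\le2C_1d$.

Let $b$ be a crowded point of least score, and put $\phi_*=\phi(b)$. If no point is crowded, put $\phi_*=\infty$ and omit everything involving $b$ or $V$ below. We will work in the region

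$$
\Omega=\{z:\ |z|\le7/2,\ \phi(z)\le\phi_*-\eta\}.
$$

**(1.2) Sketch the small singular subspaces.** Let $d'=C_2d$, and let $D$ be the least power of two above $C_2(M+d')$.

**Lemma 2** (Sketching). There is a random circuit of poly size on $\log_2D$ qubits with the following property. Let $\Theta_k$ be its top-left $M\times k$ block, and set $\Sigma=\sqrt{D/d'}\,\Theta_{d'}$ and $V=(D/\hat N_b)^{1/2}\,\Pi_b\Theta_d$. With probability at least $0.99$,

$$
\|\Pi(\Sigma\Sigma^\dagger-I)\Pi\|\le0.1,\qquad \tfrac12I\preceq V^\dagger V\preceq2I,\qquad \|(A-b)V\|=O(\eta). \tag{2}
$$

The first bound holds for $\Pi=\Pi_a$ and $\Pi=\Pi'_a$ at every uncrowded $a$.

*Proof.* See Appendix B.

With $a$ running over the uncrowded points, define the block matrices

$$
L=\big[V,\ \eta^{-1}(A-b)V,\ (\eta\Pi'_a\Sigma)_a\big],\qquad R_0^\dagger=\big[V,\ (\eta\Pi_a\Sigma)_a\big].
$$

Let $R$ be the vertical stack of $2^{-j}R_0A^j$ for $0\le j\le J$. Pad with zeros so that $L$ is $M\times r$ and $R$ is $r\times M$, where $r\ge d$ is a power of two and $r=O(J\eta^{-2}d)$. There are $O(\eta^{-2})$ coarse points, so

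$$
\|L\|,\|R\|=O(1),\qquad \|L\|_F^2,\|R\|_F^2=O(d),\qquad \tau r=O(J),\qquad r,\tau^{-1}=O^*(m). \tag{3}
$$

For an $r\times r$ Ginibre matrix $G$, define

$$
B=A+\sqrt\tau\,LGR .
$$

Chevet's inequality [16] gives $\mathbb E\|LGR\|\le C(\|L\|\|R\|_F+\|L\|_F\|R\|)$. Hence $\|B-A\|=O(\eta)\le\epsilon/2$ with probability at least $0.99$. The algorithm never samples $G$. Its output will be coupled to $G$ in the analysis.

#### 2. Evaluate the perturbed determinant

For an $r\times r$ matrix $T$, define

$$
v(u)=\log\det(I+uT^\dagger T),\qquad n(u)=uv'(u),\qquad \psi=\max_{u>0}\,[v(u)-u+\log u].
$$

The bracket is strictly concave. Its maximizer $U$ satisfies $U=1+n(U)$, so $1\le U\le1+\operatorname{rank}T$. Let $e_j$ be the coefficient of $u^j$ in $e^{v(u)}$.

**Lemma 3** (Gaussian determinants). For every $T$ and $0<\delta<1$,

$$
\sum_j\Big(1+\frac1{2U}\Big)^jj!\,e_j\le2e^{\psi+1}, \tag{4}
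$$

$$
\Pr\big[\,|\det(I+GT)|^2\le c\,\delta^{10}U^{-7}e^{\psi}\,\big]\le\delta, \tag{5}
$$

$$
\mathbb E\big(\log|\det(I+GT)|^2-\psi\big)^2\le C\log^2(2U). \tag{6}
$$

*Proof.* See Appendix C.

When $U$ is large, $\psi$ will be an accurate enough estimate. When $U$ is small, we replace $G$ by

$$
H=\ell^{-1/2}\sum_{i=1}^{\ell}x_iy_i^\dagger .
$$

The $2\ell$ vectors $x_i,y_i\in\{\pm1,\pm\mathrm i\}^r$ are independent, and each has four-wise independent uniform coordinates. Such a vector is specified by a random cubic polynomial over a finite field, and hence by $O(\log r)$ bits.

**Lemma 4** (Replacing the Gaussian matrix). Let $T_1,\dots,T_K$ have parameters $\psi_k$ and $U_k\le U_0$. Let $0<\gamma<1$, and let $\ell\ge(CKU_0/\gamma)^C$ be a perfect square.

(i) There is a coupling of $H$ and $G$ such that, with probability at least $1-\gamma$,
$$
|\det(I+HT_k)-\det(I+GT_k)|\le\gamma e^{\psi_k/2}\quad\text{for all }k.
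$$

(ii) For any $T$, let $\mathcal C(H)=T\operatorname{adj}(I+HT)$. Each of $\|\mathcal C(H)\|_F^2$, $\|\mathcal C(H)x_i\|^2$, $\|y_j^\dagger\mathcal C(H)\|^2$ and $|y_j^\dagger\mathcal C(H)x_i|^2$ has expectation at most $CUe^\psi$.

*Proof.* See Appendix D.

Write $Y=A-z$. Off the spectrum of $A$, we apply these definitions to $T(z)=\sqrt\tau\,RY^{-1}L$. This gives $U(z)\le M+1$ and $\psi(z)$. Put

$$
\Psi(z)=\log|\det Y|^2+\psi(z),\qquad \mathcal L(z)=\log|\det(B-z)|^2=\log|\det Y|^2+\log|\det(I+GT)|^2 .
$$

To avoid computing determinants of size $M$, introduce

$$
\mathcal H=\begin{pmatrix}0&Y^\dagger\\-Y&0\end{pmatrix},\qquad \mathcal W=R^\dagger\oplus L,\qquad \mathcal Y_\kappa=\mathcal H+\kappa\mathcal W\mathcal W^\dagger,\qquad w(z)=\log\det\mathcal Y_1 .
$$

For a $2r\times2r$ matrix $F$, let

$$
\mathcal T_F=\mathcal W^\dagger(\mathcal H+\mathcal WF\mathcal W^\dagger)^{-1}\mathcal W,\qquad Z_F=I+(F-I)\mathcal T_I .
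$$

In particular, $\mathcal T_0=\tau^{-1/2}\left(\begin{smallmatrix}0&-T\\T^\dagger&0\end{smallmatrix}\right)$. Sylvester's determinant identity and the resolvent identity give

$$
\det\mathcal Y_{\sqrt{\tau u}}=|\det Y|^2e^{v(u)},\qquad \det(\mathcal H+\mathcal WF\mathcal W^\dagger)=e^{w}\det Z_F, \tag{7}
$$

$$
\mathcal T_IZ_F^{-1}=\mathcal T_F,\qquad Z_F^{-1}=I-(F-I)\mathcal T_F . \tag{8}
$$

**Lemma 5** (The background). On $\Omega$, we have $\|\mathcal Y_\kappa^{-1}\|\le C\eta^{-2}(\kappa+\kappa^{-1})$ for all $\kappa>0$. Moreover, $\Delta w=4\|\mathcal V_1^\dagger\mathcal V_2\|_F^2$, where $\mathcal V_1,\mathcal V_2$ are the upper and lower halves of $\mathcal Y_1^{-1}\mathcal W$.

*Proof.* See Appendix E.

**Proposition 1.** Let $z_1,\dots,z_K\in\Omega$ avoid the spectrum of $A$. Let $\beta\le1$, with $K$ and $1/\beta$ poly. Using $O^*(m)$ calls to encodings of the matrices $\mathcal T_I(z_k)$ with poly normalization, one can compute numbers $\hat y_k$ with the following property. They can be coupled with $G$ so that, with probability at least $0.95$,

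$$
|\hat y_k-(\mathcal L-w)(z_k)|\le\beta\,U(z_k)\quad\text{for all }k. \tag{9}
$$

*Proof.* **(2.1) Estimate $U$ and $\Psi-w$.** Take $F=\sqrt{\tau u}\,I$. By (7), the function $\Xi(u)=\log|\det Z_F|-u+\log u$ has maximum $\Psi-w$, attained at $U$. For $U/2\le u=O(r)$,

$$
\|\mathcal T_F\|_F^2=\frac{2n(u)}{\tau u}\le\frac4\tau .
$$

Thus $\|Z_F^{-1}\|_F=O^*(\sqrt m)$ by (3) and (8), and Lemma 1 evaluates $\Xi(u)$ with $O^*(m)$ calls.

Set $\theta=\beta/10$. Start at $u=2(r+1)$ and repeatedly divide $u$ by $1+\theta$, evaluating $\Xi$ within $\theta^2/8$. Stop at the first value $\hat U$ where the estimate decreases.

Since $n(u)/u$ is nonincreasing, $u\Xi'(u)\le1-u/U$ for $u\ge U$, and the reverse inequality holds for $u\le U$. A step lying above $(1+\theta)U$ therefore increases $\Xi$ by at least $\theta^2/2$. A step lying below $U/(1+\theta)$ decreases it by at least that much. Hence

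$$
(1+\theta)^{-3}U\le\hat U\le(1+\theta)U .
$$

Also $|\Xi'|\le1$ on $[U/2,\infty)$, so the last estimate is within $\beta U/2$ of $\Psi-w$.

**(2.2) Points with large $U$.** By (6), with probability at least $0.99$ we have $|\mathcal L-\Psi|\le C\sqrt K\log M$ at all $K$ points. Choose a poly number $U_0$ such that this bound is at most $\beta U_0/8$. If $\hat U>U_0/2$, return the estimate from (2.1). Since $U>U_0/4$, it satisfies (9).

**(2.3) Points with small $U$.** The remaining points have $U\le U_0$. By (5), there is $\gamma_0=1/\mathrm{poly}$ such that, with probability at least $0.99$, we have $|\det(I+GT)|\ge\gamma_0e^{\psi/2}$ at every $z_k$ with $U\le U_0$.

Sample one matrix $H$ for all these points, and apply Lemma 4(i) with $\gamma=c\beta\gamma_0$. Then $\log|\det(I+HT)|^2$ is within $\beta/2$ of $\log|\det(I+GT)|^2$. By (7), it suffices to estimate $\log|\det Z_F|$ within $\beta/2$ for

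$$
F=\sqrt\tau\begin{pmatrix}0&H^\dagger\\-H&0\end{pmatrix}=\sqrt\tau\,\mathcal X\mathcal Z^\dagger,\qquad
\mathcal X=\ell^{-1/2}\begin{pmatrix}0&\mathbf y\\-\mathbf x&0\end{pmatrix},\qquad \mathcal Z=\mathbf y\oplus\mathbf x .
$$

Here $\mathbf x$ and $\mathbf y$ have columns $x_i$ and $y_i$. Since $F$ has large norm, we use the bordered matrix

$$
Z'=\begin{pmatrix}I-\mathcal T_I&\sqrt\tau\,\mathcal X\\-\sqrt\tau\,\mathcal Z^\dagger\mathcal T_I&\sqrt\tau\,I_{2\ell}\end{pmatrix},\qquad
Z'^{-1}=\begin{pmatrix}Z_F^{-1}&-Z_F^{-1}\mathcal X\\ \mathcal Z^\dagger\mathcal T_F&\tau^{-1/2}I-\mathcal Z^\dagger\mathcal T_F\mathcal X\end{pmatrix}.
$$

Its determinant is $\tau^\ell\det Z_F$. The matrices $\mathbf x,\mathbf y$ are encoded with normalization $\sqrt{r\ell}$ by uniform superpositions and phase gates. So $Z'$ has poly normalization, by (3).

Lemma 4(ii), Markov's inequality and the lower bound on $|\det(I+HT)|$ show that, except with probability $0.01$, the matrices

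$$
\mathcal T_F,\qquad \mathcal T_F\mathcal X,\qquad \mathcal Z^\dagger\mathcal T_F,\qquad \mathcal Z^\dagger\mathcal T_F\mathcal X
$$

have Frobenius norm $O^*(\tau^{-1/2})$ at all these points. By (8), $Z_F^{-1}=I+\mathcal T_F-\sqrt\tau\,\mathcal X\mathcal Z^\dagger\mathcal T_F$. It follows that $\|Z'^{-1}\|_F=O^*(\sqrt m)$, and Lemma 1 finishes the computation with $O^*(m)$ calls. ∎

#### 3. Recover the eigenvalues

Let $f(s)=1-3s^2+2|s|^3$ for $|s|\le1$, and let $f(s)=0$ otherwise. For $p\in h\mathbb Z^2$, put

$$
f_p(z)=f\big(\operatorname{Re}(z-p)/h\big)\,f\big(\operatorname{Im}(z-p)/h\big).
$$

These functions are $C^1$, are polynomial on each grid square, and sum to one. Green's identity gives the smoothed eigenvalue counts

$$
\nu_p:=\sum_if_p(\lambda_i(B))=\frac1{4\pi}\int\mathcal L\,\Delta f_p . \tag{10}
$$

For a fine square $\square$, let $\nu[\square]$ be the sum of $\nu_p$ over points within $4h$ of its center. The next lemma ties the error scale $U$ to the number of nearby eigenvalues.

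**Lemma 6** (Local abundance). With probability at least $0.99$ over $G$, both of the following hold.

(i) The average of $U$ over each fine square $\square\subseteq\Omega$ is $O^*(1+\nu[\square])$.

(ii) If $b$ exists, then $B$ has at least $m$ eigenvalues within $\eta$ of $b$.

*Proof.* See Appendix F.

**(3.1) Estimate the smoothed counts.** Call a fine point $p$ *active* if $|p|\le3$ and $\phi(p)\le\phi_*-2\eta$. Every square with an active corner lies in $\Omega$. In each such square, draw $k$ independent uniform points, and apply Proposition 1 to all the points together. The conditional law of $G$ given the points is Ginibre, so $G$ is independent of them.

On each square, fit the returned values by least squares in the space $\mathcal P$ of polynomials of degree at most $k_0=\lceil C\log M\rceil$ in each real variable. Call the fit $\hat y_\square$, and write $y=\mathcal L-w$. Norms on a square refer to its uniform probability measure.

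We claim that $y$ is within $C(1+\nu[\square])$ of $\mathcal P$ in $L^2$. An eigenvalue $\lambda$ within $2h$ of the center contributes $\log|z-\lambda|^2$, which is within $O(1)$ of a constant in $L^2$. There are at most $\nu[\square]$ such eigenvalues. The contribution of every other eigenvalue has a Taylor series about the center that converges with ratio at most $1/2$. So does the trace-logarithm series of $w$, by Lemma 5 and the choice of $h$. Truncating all these series costs $O(M2^{-k_0})$, which proves the claim.

Let $\boldsymbol\varphi$ be the vector of orthonormal tensor Legendre polynomials, so that $\|\boldsymbol\varphi(z)\|^2\le k_1:=(k_0+1)^4$. Let $y_0$ be the orthogonal projection of $y$ onto $\mathcal P$. The coefficient vector of $\hat y_\square-y_0$ is

$$
\Big(\frac1k\sum_j\boldsymbol\varphi(z_j)\boldsymbol\varphi(z_j)^T\Big)^{-1}\frac1k\sum_j\boldsymbol\varphi(z_j)\big[(y-y_0)(z_j)+\hat y_j-y(z_j)\big].
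$$

The matrix being inverted differs from $I$ by at most $k_1^2/k$ in expected squared Frobenius norm. The average involving $y-y_0$ has mean zero and second moment at most $k_1\|y-y_0\|^2/k$. By (9), the remaining average has norm at most $\beta\sqrt{k_1}\,k^{-1}\sum_jU(z_j)$.

Put $\delta=cg^{-2}$. Apply Markov's inequality, Lemma 6(i) and a union bound over the squares. For suitable poly values of $k$ and $1/\beta$, we obtain $\|\hat y_\square-y_0\|\le\delta(1+\nu[\square])$ on every square, except with additional probability $0.03$.

For each active $p$, compute a number $\hat\nu_p$ within $\delta$ of

$$
\frac1{4\pi}\int f_p\,\Delta w+\frac1{4\pi}\sum_{\square\ni p}\int_\square\hat y_\square\,\Delta f_p . \tag{11}
$$

For each corner $p$ of $\square$, define $\xi_{p,\square}=\frac1{4\pi}\int_\square(\hat y_\square-y)\Delta f_p$. On a square, we have $\Delta f_p\in\mathcal P$, $|\Delta f_p|\le12h^{-2}$ and $\sum_p\Delta f_p=0$. Together with (10), this gives

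$$
\Big|\hat\nu_p-\nu_p-\sum_{\square\ni p}\xi_{p,\square}\Big|\le\delta\ \ (p\text{ active}),\qquad
\sum_{p\in\square}\xi_{p,\square}=0,\qquad |\xi_{p,\square}|\le\delta(1+\nu[\square]). \tag{12}
$$

Thus each square's error only transfers mass among its own corners.

**(3.2) Round the counts.**

**Lemma 7** (Rounding). Suppose $\|B\|\le3/2$ and (12) holds. From the $\hat\nu_p$, one can compute in poly time a multiset $\Lambda$ of points with score at most $\phi_*-4\eta$. There is an injection from $\Lambda$ into the eigenvalues of $B$, counted with multiplicity, that moves each point by at most $\eta/2$. Its image contains every eigenvalue of score at most $\phi_*-5\eta$.

*Proof.* See Appendix G.

Sort $\Lambda$ by score, append $m$ copies of $b$, and output the first $m$ entries. If $b$ does not exist, then $|\Lambda|=M$ and nothing is appended.

To prove correctness, put $B$ in Schur form and change its diagonal as follows.

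1. Move each matched eigenvalue to its partner in $\Lambda$.
2. Move $m$ of the eigenvalues from Lemma 6(ii) to $b$. Their scores are at least $\phi_*-\eta$, so they were unmatched.
3. Every other eigenvalue has score above $\phi_*-5\eta$. Move it by at most $5\eta$ so that its score is at least $\phi_*$.

The change is diagonal in an orthonormal basis, so its norm is at most $5\eta\le\epsilon/2$. The output consists of the $m$ eigenvalues of least score of the resulting matrix. Since $\|B-A\|\le\epsilon/2$, the output is $\epsilon$-extremal. The failure probabilities above sum to less than $1/3$.

### B. Complexity analysis

Step (1.1) makes $O^*(\sqrt{M/m})$ calls, by (B2) and (B4).

The matrices $V$, $\Pi_a\Sigma$ and $\Pi'_a\Sigma$ have norm $O(1)$. Their direct encodings have poly cost and normalization $O(\sqrt{M/m})$. By (B3), we can make these normalizations constant at a cost of $O^*(\sqrt{M/m})$ calls. By (B1), (B3) and Lemma 5, the same order of cost gives encodings with poly normalization of

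$$
L,\qquad R,\qquad \mathcal Y_1^{-1},\qquad \mathcal T_I,\qquad \mathcal V_1^\dagger\mathcal V_2\qquad(z\in\Omega).
$$

Proposition 1 uses these encodings $O^*(m)$ times, for a total of $O^*(\sqrt{mM})$ calls.

It remains to compute the first integral in (11). Expand $\mathcal Y_1^{-1}$ in a Neumann series about the center of each square. By Lemma 5, $\Delta w$ is then within $c\delta$ of a polynomial of degree $O(\log(M/\epsilon))$. Gauss quadrature therefore needs only poly many values of $4\|\mathcal V_1^\dagger\mathcal V_2\|_F^2$, each within $c\delta$. This matrix has $2r$ columns and Frobenius norm $O^*(\sqrt m)$. By (B4), each value takes $O^*(m)$ uses of its encoding.

**TABLE I.** Calls to the encoding of $A$.

| Step | Calls |
|---|---|
| 1 | $O^*(\sqrt{M/m})$ |
| 2 | $O^*(\sqrt{mM})$ |
| 3 | $O^*(\sqrt{mM})$ |

Singular value transformations are nested to constant depth, and all their degrees are polynomial in $M/\epsilon$. By their robustness [14], it suffices to implement encodings and sample points to accuracy $(M/\epsilon)^{-C}$. This adds logarithmic factors.

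There are $O^*(n_A)$ other gates per call, and $O^*(n_A)$ qubits in total. All random circuits and seeds have poly size, so no quantum random access memory is needed. Writing the output takes $O^*(m)$ operations. This proves Theorem 1. ∎

*Proof of Theorem 2.* Choose $\{\alpha_0,\alpha_1\}=\{0,3\epsilon\}$ with $\phi(\alpha_1)<\phi(\alpha_0)$. For $x\in\{0,1\}^M$, encode $A_x=\operatorname{diag}(\alpha_{x_j})$ by a direct sum of $2\times2$ rotations. The two possible rotations differ by $O(\epsilon)$.

By normality and continuity, any matrix within $\epsilon$ of $A_x$ has exactly $|x|$ eigenvalues within $\epsilon$ of $\alpha_1$. These have smaller scores than all its other eigenvalues. An $\epsilon$-extremal list therefore distinguishes $|x|=k-1$ from $|x|=k$, where $k=\min(m,\lceil M/2\rceil)$.

Following the adversary method [17], sum the inner products of the algorithm's states over all pairs of such inputs that differ in one position. There are $\binom Mkk=\binom M{k-1}(M-k+1)$ pairs, and the sum must fall by a constant fraction. A call changes the inner product of a pair differing at $j$ by at most $O(\epsilon)$ times the product of their amplitudes on index $j$. By Cauchy–Schwarz, it changes the sum by at most

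$$
C\epsilon\Big[\tbinom Mk\tbinom M{k-1}\Big]^{1/2}.
$$

Thus $\Omega(\sqrt{k(M-k+1)}/\epsilon)=\Omega(\sqrt{mM}/\epsilon)$ calls are needed. ∎

## IV. APPLICATIONS

Each algorithm below succeeds with probability at least $2/3$.

**(1) Matrix exponential eigenproblems.** Let $\|S_1\|,\|S_2\|\le1$, with encodings of normalization $\alpha\ge1$. Neither matrix need be symmetric or invertible. Then $\widetilde O(\alpha)\cdot O^*(\sqrt{mM})$ calls yield the exact $m$ extremal eigenvalues of $e^{-S_2}e^{S_1+E_1}$, for some complex $E_1$ with $\|E_1\|\le\epsilon$.

To see this, change both normalizations to two by (B3). Truncated Taylor series then encode $e^{-S_2}e^{S_1}$ with normalization $e^4$. Apply Theorem 1 with error $c\epsilon$, and write the perturbed product as $e^{-S_2}(e^{S_1}+E')$, where $\|E'\|=O(c\epsilon)$.

The derivative of the exponential at $S_1$ has an inverse of norm $O(1)$. Indeed, the map $X\mapsto[S_1,X]$ has norm at most two, while the series of $x/(1-e^{-x})$ has radius $2\pi$. The second derivative is bounded near $S_1$. The inverse function theorem therefore gives $e^{S_1}+E'=e^{S_1+E_1}$ with $\|E_1\|=O(\|E'\|)$.

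**(2) Sparse matrices.** Suppose $A$ has at most $s$ nonzero entries in each row and column, all of modulus at most one. The standard sparse-access oracles give an encoding with normalization $s$ [14]. An $\epsilon$-extremal list then costs $\sqrt{mM}\,(s\epsilon^{-1}\log M)^{O(1)}$ oracle calls and gates. For polylogarithmic $s$ and $1/\epsilon$, the entire spectrum is obtained in nearly linear time.

**(3) A classical matrix-vector algorithm.** Let $\|A\|\le1$. In exact arithmetic, an $\epsilon$-extremal list can be computed from $O^*(m)$ products of $A$ and $A^\dagger$ with vectors.

Averaging $\|\Pi_ax\|^2$ over $O(\log(1/\eta))$ Gaussian vectors estimates every $N_a$ within one percent. This is all that (1.1) requires. Forming $L$ and $R$ takes $O^*(m)$ products. By Lemma 5, each column of $\mathcal Y_1^{-1}\mathcal W$ takes poly many Richardson iterations on the normal equations, at each of poly many points. Every remaining operation involves stored matrices only.

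## V. DISCUSSION

**TABLE II.** Quantum algorithms for extremal spectral problems, with normalization one.

| Work | Input | Output | Calls |
|---|---|---|---|
| [4] | Hermitian | One extremal eigenvalue | $\widetilde O(\sqrt M/\epsilon)$ |
| [3], step 2 | Hermitian | $m$ extremal eigenvalues | $\widetilde O(m\sqrt M/\epsilon)$ |
| [11] | Promised margin $\epsilon$ | Stability decision | $\widetilde O(\sqrt M/\epsilon^2)$ |
| Theorem 1 | Arbitrary | $m$ extremal eigenvalues, joint backward error | $O^*(\sqrt{mM})$ |

Several ingredients have a history. Recovering eigenvalues from log-determinants is Girko's Hermitization [18]. Regularization by Gaussian noise was studied by Śniady [19] and underlies the eigensolver of [12]. The closest precursor of Lemma 3 known to us is the deterministic equivalence theorem of Vogel and Zeitouni [20]. For our purpose it matters that (5) is polynomial in $U$ and does not involve the dimension. The differential identity used in its proof is standard in the PDE approach to Brown measures [21].

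The reduction to a small determinant is a Schur complement argument in the spirit of [22]. Lemma 4 follows Kane's idea of replacing a Gaussian by a sum of independent pieces with limited independence [23]. The least-squares analysis follows [24]. Deriving a matching from a bound on potentials was used by Sodin and Tsirelson [25].

The rate $\sqrt{mM}$ comes from the design of $L$ and $R$. Their sketched blocks capture every nearly singular direction in $\Omega$. The powers of $A$ in $R$ force a large value of $U$ to produce many nearby eigenvalues. The block $V$ creates $m$ eigenvalues near $b$, so the algorithm never examines the spectrum beyond that point.

The result has three limitations. We have not optimized the large exponent of $1/\epsilon$, and the algorithm is not proposed as a practical one. The backward perturbation need not preserve reality, symmetry or sparsity. Finally, we obtain eigenvalues only, so the compressed data states sought in [3] require further work for non-normal inputs.

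## VI. CONCLUSION

At any fixed backward error $\epsilon\le1/6$, finding $m$ extremal eigenvalues of an arbitrary matrix encoded with normalization one takes $\sqrt{mM}$ calls, up to logarithmic factors. A gate-efficient algorithm attains this rate. In this sense, Jordan blocks, clusters and ill-conditioned eigenvectors make the problem no harder than selection from a list. The optimal dependence on $\epsilon$ remains open, as does the cost of preparing the corresponding invariant subspace.

## Appendix A: Proof of Lemma 1

Rescale so that $\alpha=1$. Then $W\ge\sqrt n$. Define nonnegative functions by

$$
\varphi_0(x)^2=1-\log(1+x^2),\qquad \varphi_k(x)^2=\int_1^4\frac{ds}{4^kx^2+s}\quad(k\ge1).
$$

They satisfy $\sum_{k=0}^{q}\varphi_k(x)^2=1-\log(x^2+4^{-q})$. Take the least $q$ with $4^{-q}W^2\le\beta$. Then

$$
\Big|\log|\det Z|^2-n+\sum_{k=0}^q\|\varphi_k(|Z|)\|_F^2\Big|\le\beta .
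$$

For $k\ge1$, the integral is bounded and has positive real part on $|\operatorname{Im}x|\le2^{-k-1}$. So $\varphi_k$ is bounded and analytic there. Also, $\varphi_0$ is analytic near $[-1,1]$. Chebyshev truncation and (B2) therefore encode $\varphi_k(|Z|)$ with constant normalization using $\widetilde O(2^k)$ calls.

We have $\|\varphi_k(|Z|)\|_F\le2^{1-k}W$. By (B4), estimating its square within $\beta/(q+1)$ takes $\widetilde O(\sqrt n(1+2^{-k}W)/\beta)$ uses of this encoding. Summing over $k$, with $2^q=O(W/\sqrt\beta)$, proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\Gamma$ be a $D\times k$ Ginibre matrix, and let $\Pi$ be a Hermitian contraction, padded with zeros. Each of the following holds with probability at least $1-Ce^{-ck}$.

- If $\|\Pi\|_F^2\le ck$, then $\|\Pi(\Gamma\Gamma^\dagger/k-I)\Pi\|\le0.01$. This is the effective-rank covariance bound [26].
- If $N=\|\Pi\|_F^2\ge Ck$, then $\|\Gamma^\dagger\Pi^2\Gamma/N-I\|\le0.01$. This follows from Bernstein's inequality and a net on the unit sphere of $\mathbb C^k$ [16].

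The first $k$ columns of a Haar unitary are distributed as $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$. The second bound with $\Pi=I$ controls $\Gamma^\dagger\Gamma/D$. So for a Haar unitary, each error matrix

$$
\mathcal E=\Pi(\Sigma\Sigma^\dagger-I)\Pi\qquad\text{or}\qquad \mathcal E=(D/N_b)\Theta_d^\dagger\Pi_b^2\Theta_d-I
$$

has norm at most $0.05$, except with probability $Ce^{-cd}$. Its norm is always at most $D$. For $q=\lceil C\log(D/\eta)\rceil$, the choice (1) gives $\mathbb E\operatorname{tr}\mathcal E^{2q}\le2D(0.05)^{2q}$.

This trace is a balanced polynomial of degree at most $2q$ in the unitary and in its conjugate. The absolute values of its coefficients sum to $D^{O(q)}$. Random circuits of size polynomial in $q\log D$ reproduce these moments within $D^{-Cq}$ [27]. For such circuits, $\mathbb E\operatorname{tr}\mathcal E^{2q}\le3D(0.05)^{2q}$. Markov's inequality and a union bound give $\|\mathcal E\|\le0.1$ for all the error matrices. This proves the first two bounds in (2).

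For the third, split $V$ according to the singular values of $A-b$ below and above $2\eta$. This gives

$$
\|(A-b)V\|\le2\eta\|V\|+5(\eta/M)(D/\hat N_b)^{1/2}=O(\eta).\qquad∎
$$

## Appendix C: Proof of Lemma 3

Write $H_{\mathbf{ij}}$ for the minor of a matrix $H$ with row set $\mathbf i$ and column set $\mathbf j$. The Cauchy–Binet formula gives

$$
\det(I+HT)=\sum_{|\mathbf i|=|\mathbf j|}H_{\mathbf{ij}}T_{\mathbf{ji}},\qquad \sum_{|\mathbf i|=|\mathbf j|=j}|T_{\mathbf{ji}}|^2=e_j. \tag{C1}
$$

Distinct minors of $G$ are orthogonal, and a minor of order $j$ has second moment $j!$. Hence

$$
\mathbb E|\det(I+\sqrt t\,GT)|^2=\sum_jt^jj!\,e_j=\frac1t\int_0^\infty e^{v(u)-u/t}\,du. \tag{C2}
$$

Concavity and $v'(U)=1-1/U$ imply $v(u)-u\le\psi-\log U+1-u/U$. Inserting this into (C2) at $t=1+1/(2U)$ proves (4).

For (5), unitary invariance lets us discard the zero singular values of $T$. The case $T=0$ is trivial. We may thus put $X=T^{-1}$, so that $\det(I+GT)=\det T\,\det(X+G)$. We may also assume $\delta\le1/2$.

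*A lower bound on the mean logarithm.* For every square matrix $X'$ and all $s,t>0$, we claim that

$$
\mathbb E\log|\det(X'+\sqrt t\,G)|^2\ge\log\det(X'^\dagger X'+s)-s/t. \tag{C3}
$$

Let $F(Z,y)=\log\det(Z^\dagger Z+y^2)$. Differentiation gives

$$
\sum_{i,j}\frac{\partial^2F}{\partial Z_{ij}\,\partial\bar Z_{ij}}=y^2\big[\operatorname{tr}(Z^\dagger Z+y^2)^{-1}\big]^2=\tfrac14F_y^2 .
$$

For $0<t'<t$, the heat equation then gives

$$
\frac{d}{dt'}\,\mathbb EF\big(X'+\sqrt{t'}G,\ \sqrt s\,(1-t'/t)\big)=\mathbb E\Big[\tfrac14F_y^2-\frac{\sqrt s}{t}F_y\Big]\ge-\frac s{t^2}.
$$

Integrate, and use the reverse Fatou lemma as $t'\to t$. This proves (C3).

*Control of the inverse.* Put $\mu(t)=\mathbb E\log|\det(I+\sqrt t\,GT)|^2$. Rotation invariance of $G$ and Jensen's formula show that $\mu$ is convex in $\log t$. From (C3) with $s=U$, and from (C2) and (4),

$$
\mu(1)\ge\psi-\log U,\qquad \mu\big(1+\tfrac1{2U}\big)\le\psi+\log(2e).
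$$

The chord between these two points has slope at most $6U^2$ in the variable $\log t$. By convexity, $\mu(t+\delta/U^2)-\mu(t)\le12\delta$ for $1/2\le t\le1$.

Let $X_t=X+\sqrt t\,G$. Apply (C3) conditionally on $X_t$, with fresh noise of variance $\delta/U^2$ and with $s=\delta^2/U^2$. This gives $\mathbb E\log(1+s\|X_t^{-1}\|_F^2)\le13\delta$. Therefore

$$
\Pr\big[\|X_t^{-1}\|_F^2\ge U^2/\delta^2\big]\le19\delta. \tag{C4}
$$

*Control of the second moment.* Define

$$
\Phi_t(Z)=\mathbb E|\det(Z+\sqrt t\,G)|^2=\int_0^\infty e^{-u}\det(Z^\dagger Z+tu)\,du .
$$

Let $\sigma_i$ be the singular values of $Z$. Let $a_i$ be the average of $(\sigma_i^2+tu)^{-1}$ under the probability density proportional to this integrand. Then $\partial_{\sigma_i}\log\Phi_t=2\sigma_ia_i$ and $\sigma_i^2a_i\le1$. Integration by parts gives $t\sum_ia_i\le1$. Thus $\log\Phi_t$ is $2/\sqrt t$-Lipschitz in the singular values, and hence in the Frobenius norm.

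For $\Upsilon=\log\Phi_t(Z+\sqrt t\,G)$, Gaussian concentration now gives $\mathbb Ee^{\pm(\Upsilon-\mathbb E\Upsilon)}\le e$. Since $\mathbb Ee^\Upsilon=\Phi_{2t}(Z)$,

$$
\mathbb E\,\Phi_t(Z+\sqrt t\,G)^{-1}\le e^2/\Phi_{2t}(Z).
$$

Iterate over $t=1/2,1/4,\dots,t_0$, and use $e^2<8$. We obtain

$$
\mathbb E\,\Phi_{t_0}(X_{1-t_0})^{-1}\le t_0^{-3}/\Phi_1(X). \tag{C5}
$$

*The last increment.* Choose a power of two $t_0\in[\delta^3/(4U^2),\delta^3/(2U^2)]$, and write $X'=X_{1-t_0}$. By (C4) and (C5), except with probability $20\delta$,

$$
t_0\|X'^{-1}\|_F^2\le\delta/2,\qquad \Phi_{t_0}(X')\ge\delta t_0^3\,\Phi_1(X).
$$

Condition on such an $X'$, and let $G'$ be an independent Ginibre matrix. The ratio $\det(X'+\sqrt{t_0}G')/\det X'$ has mean one. Its second moment is $\Phi_{t_0}(X')/|\det X'|^2$. By (C2) and $j!\,e_j\le e_1^j$, this is at most $\sum_j(\delta/2)^j\le1+\delta$. So the ratio has modulus at least $1/2$, except with probability $4\delta$.

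Altogether, $|\det(X+G)|^2\ge\delta t_0^3\Phi_1(X)/8$ with probability at least $1-24\delta$. Also $|\det T|^2\Phi_1(X)\ge e^{\mu(1)}\ge e^\psi/U$. Rescaling $\delta$ proves (5).

Finally, (4), (C2) and Markov's inequality give an exponential upper tail for $\log|\det(I+GT)|^2-\psi$. Integrating this tail and the lower tail (5) proves (6). ∎

## Appendix D: Proof of Lemma 4

Call a random matrix *$t$-dominated* if its distinct minors, including the empty minor, are orthogonal, and each minor of order $j$ has second moment at most $j!\,t^j$. Both $\sqrt t\,G$ and $\sqrt t\,x_iy_i^\dagger$ are $t$-dominated.

Take independent matrices that are $t_1$- and $t_2$-dominated. Expand a minor of order $j$ of their sum into products of complementary minors. Distinct products are orthogonal. The part of degree $i$ in the second matrix has second moment at most

$$
\tbinom ji^2\,i!\,(j-i)!\,t_1^{j-i}t_2^i=j!\tbinom ji\,t_1^{j-i}t_2^i. \tag{D1}
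$$

In particular, the sum is $(t_1+t_2)$-dominated.

**(i)** Write $\ell=q^2$, and split $H$ into $q$ blocks of $q$ terms. Replace the blocks one at a time by independent copies of $G/\sqrt q$. Put

$$
\mathbf P(H)=\big(e^{-\psi_k/2}\det(I+HT_k)\big)_{k\le K}.
$$

In one replacement, let $\Gamma$ be either version of the block, and let $H'$ be the sum of the other blocks. Write $\mathbf P(H'+\Gamma)=\mathbf P(H')+D_1+D_2$, where $D_1$ is linear in $\Gamma$ and $D_2$ contains the higher minors of $\Gamma$. Then $\mathbb E[D_2\mid H']=0$. By (C1), (D1) and (4),

$$
\mathbb E\|D_1\|^2\le CKU_0/q,\qquad \mathbb E\|D_2\|^2\le CKU_0^2/q^2 .
$$

Let $\varphi:\mathbb C^K\to[0,1]$ have $i$th derivative of norm at most $C\sigma^{-i}$ for $i\le3$. Since $\nabla\varphi(\mathbf P(H'))\cdot D_2$ has mean zero, deleting $D_2$ changes $\mathbb E\varphi$ by at most

$$
C\sigma^{-2}\,\mathbb E\big[\|D_2\|(\|D_1\|+\|D_2\|)\big]\le C\sigma^{-2}KU_0^2\,q^{-3/2}.
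$$

Given $H'$, each version of $D_1$ is a sum of $q$ independent, identically distributed, centered vectors. The two versions have the same real covariance. Write $s=\mathbb E[\|D_1\|^2\mid H']$. Four-wise independence gives $\mathbb E|y_i^\dagger Zx_i|^4\le4\|Z\|_F^4$ for fixed $Z$. So each summand has third absolute moment $O((s/q)^{3/2})$.

Exchanging the summands one at a time changes the conditional expectation of $\varphi$ by at most

$$
\min\big(1,\ C\sigma^{-3}s^{3/2}q^{-1/2}\big)\le C\sigma^{-2}s\,q^{-1/3}.
$$

Summing over the $q$ blocks gives

$$
|\mathbb E\varphi(\mathbf P(H))-\mathbb E\varphi(\mathbf P(G))|\le C\sigma^{-2}KU_0^2\,q^{-1/3}.
$$

For a closed set, take $\varphi$ to be the indicator of its $\gamma/2$-neighborhood, convolved with a Gaussian of standard deviation $\sigma=c\gamma^2/\sqrt K$ in each real coordinate. For $\ell$ as stated, the laws of $\mathbf P(H)$ and $\mathbf P(G)$ are then at Prokhorov distance less than $\gamma$. By Strassen's theorem [28], they can be coupled to lie within $\gamma$ of each other with probability at least $1-\gamma$. Sampling $H$ and $G$ conditionally on these vectors proves (i).

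**(ii)** The entries of $\mathcal C(H)$ are the partial derivatives of $\det(I+HT)$ in the entries of $H$. For any 1-dominated $H'$, (C1) and (4) give

$$
\mathbb E\|\mathcal C(H')\|_F^2\le\sum_{j\ge1}j^2(j-1)!\,e_j\le CUe^\psi .
$$

The function $\det(I+(H'+xy^\dagger)T)$ is affine in $x$ and in $y^\dagger$. Differentiating it shows that

$$
\mathcal C(H'+xy^\dagger)x=\mathcal C(H')x,\qquad y^\dagger\mathcal C(H'+xy^\dagger)=y^\dagger\mathcal C(H').
$$

We may therefore delete the $i$th term of $H$ when $x_i$ appears, and the $j$th term when $y_j$ appears. The remaining matrix $H'$ is 1-dominated and independent of those vectors. They have identity covariance, so each expectation reduces to $\mathbb E\|\mathcal C(H')\|_F^2$. ∎

## Appendix E: Proof of Lemma 5

Let $P=LL^\dagger$ and $Q=R^\dagger R$. Every $z\in\Omega$ lies within $\eta/8$ of a coarse point $a$ of score below $\phi_*$. This point is uncrowded. By (2) and the choice of $\chi$,

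$$
Q\succeq\eta^2(\Pi_a^2-0.1I)\succeq0.88\,\eta^2I-(A-a)^\dagger(A-a).
$$

The analogous bound holds for $P$. Hence every unit vector $x$ satisfies $\|\mathcal W^\dagger x\|+\|\mathcal H(z)x\|\ge\eta/2$.

Put $s=\|\mathcal Y_\kappa x\|$. As $\mathcal H$ is anti-Hermitian, $\kappa\|\mathcal W^\dagger x\|^2=\operatorname{Re}x^\dagger\mathcal Y_\kappa x\le s$. It follows that

$$
\eta/2\le\sqrt{s/\kappa}+s+C\sqrt{\kappa s}.
$$

So $s\ge c\eta^2\min(\kappa,\kappa^{-1})$, which is the first claim.

Wherever $\mathcal Y_\kappa$ is invertible, let $\mathcal G_1,\mathcal G_2$ be the diagonal blocks of $\mathcal G=\mathcal Y_\kappa^{-1}$. The derivative $\partial_z\mathcal Y_\kappa$ has the single nonzero block $I$, in position $(2,1)$. The derivative $\partial_{\bar z}\mathcal Y_\kappa$ has the single nonzero block $-I$, in position $(1,2)$. Thus

$$
\Delta\log\det\mathcal Y_\kappa=4\operatorname{tr}(\mathcal G_1\mathcal G_2). \tag{E1}
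$$

Conjugation by $I\oplus(-I)$ sends $\mathcal Y_\kappa$ to its adjoint. Consequently,

$$
\mathcal G_1\oplus\mathcal G_2=\tfrac12(\mathcal G+\mathcal G^\dagger)=\kappa\,\mathcal G\mathcal W\mathcal W^\dagger\mathcal G^\dagger .
$$

In particular, $\mathcal G_i\succeq0$. For $\kappa=1$ we get $\mathcal G_i=\mathcal V_i\mathcal V_i^\dagger$, and (E1) gives the second claim. ∎

## Appendix F: Proof of Lemma 6

We keep the notation of Appendix E. The proof bounds $\Delta\Psi$ from below and then compares it with the eigenvalue counts.

By (7) and (C1),

$$
\det\mathcal Y_{\sqrt{\tau u}}=\sum_{\mathbf i,\mathbf j}u^{|\mathbf i|}\,|T_{\mathbf{ij}}\det Y|^2 .
$$

Each $T_{\mathbf{ij}}\det Y$ is, up to sign, a bordered determinant of $Y$. It is therefore a polynomial in $z$. Let $q(z)$ be the greatest common divisor of these polynomials. After division by $|q|^2$, the sum is positive everywhere, and its logarithm remains concave in $u$ by continuity. The maximum defining $\Psi$ is nondegenerate, so $\Psi-\log|q|^2$ is smooth. Hence the distributional Laplacian of $\Psi$ is at least its pointwise Laplacian.

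Fix $z$ off the spectrum of $A$, with $|z|\le5$, and put $\kappa^2=\tau U(z)=O(J)$. Up to an additive constant, $\log\det\mathcal Y_\kappa$ touches $\Psi$ from below at $z$. By (E1),

$$
\Delta\Psi(z)\ge4\operatorname{tr}(\mathcal G_1\mathcal G_2)\ge0 .
$$

In (7), multiplying $Q$ by a scalar has the same effect as multiplying $u$ by it. Differentiating in that scalar gives $U-1=\kappa\operatorname{tr}(\mathcal G_1Q)$.

In the following estimates, add a small multiple of $I$ to $P$ and $Q$, and let it tend to zero at the end. Schur complementation gives

$$
\mathcal G_1^{-1}=\kappa Q+\kappa^{-1}Y^\dagger P^{-1}Y,\qquad \mathcal G_2^{-1}=\kappa P+\kappa^{-1}YQ^{-1}Y^\dagger .
$$

Let $Q'$ be the part of $R^\dagger R$ contributed by the blocks $0\le j<J$. Then $Q'\preceq Q$ and $A^\dagger Q'A\preceq4Q$, so $\|Q'^{1/2}YQ^{-1/2}\|\le7$. It follows that $\|Q'^{1/2}\mathcal G_2^{-1}Q'^{1/2}\|\le CJ/\kappa$. Equivalently, $\mathcal G_2\succeq c\kappa Q'/J$. Thus

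$$
\Delta\Psi\ge c\,n'/J,\qquad\text{where } n':=\kappa\operatorname{tr}(\mathcal G_1Q')\le U-1. \tag{F1}
$$

*Points of $\Omega$.* By Lemma 5, $U-1-n'\le C\eta^{-2}JM4^{-J}\le1$. Therefore

$$
U\le2+CJ\,\Delta\Psi\quad\text{almost everywhere on }\Omega. \tag{F2}
$$

*Points near $b$.* Let $|z-b|\le\eta$, and let $x$ be a column of $V$. By the definition of $L$, we have $Yx=Lx'$ with $\|x'\|\le2\eta$. Hence $x^\dagger\mathcal G_1^{-1}x\le C(\kappa+\eta^2/\kappa)$.

Cauchy–Schwarz gives $x^\dagger\mathcal G_1x\ge\|x\|^4/(x^\dagger\mathcal G_1^{-1}x)$. Since $Q'\succeq VV^\dagger$, summing over the $d$ columns yields

$$
n'\ge c_0\,d\,\frac{\tau U}{\tau U+\eta^2},
$$

where $c_0$ does not depend on $C_0$. Choose $C_0=2/c_0$. Then $n'<U$ implies $\tau U+\eta^2>c_0d\tau=2\eta^2$, so $n'\ge c_0d/2$. By (F1),

$$
\Delta\Psi\ge cd/J\quad\text{for almost every }z\text{ with }|z-b|\le\eta. \tag{F3}
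$$

*Comparison with $B$.* By (6), $\mathbb E|\mathcal L-\Psi|\le C\log M$ at almost every point. Also $\int|\Delta f_p|=O(1)$. By (10) and Markov's inequality, with probability at least $0.99$ all $g$ fine points satisfy

$$
\frac1{4\pi}\int f_p\,\Delta\Psi\le\nu_p+Cg\log M .
$$

Summing over the corners of a square and using (F2) proves (i). Taking $p=b$ and using (F3) gives $\nu_b\ge ch^2d/J-Cg\log M\ge m$, by (1). Since $f_b\le1$ and $f_b$ is supported within $\eta$ of $b$, this proves (ii). ∎

## Appendix G: Proof of Lemma 7

**A fractional solution.** Regard (12) as a system of linear constraints on unknowns $(\nu',\xi')$. Add the constraints $\nu'\ge0$ and $\sum_p\nu'_p\le M$. The true pair $(\nu,\xi)$ is feasible, so linear programming finds a solution in poly time.

Let $q=\lceil\log_2(M/\delta)\rceil$. For a set $\mathcal S$ of fine points, let $\mathcal S_i$ consist of the fine points within $10hi$ of it. Suppose that all points of $\mathcal S_{2q}$ are active.

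A square contributes to $x_i:=\nu'(\mathcal S_i)-\nu(\mathcal S_i)$ only if it has corners both inside and outside $\mathcal S_i$. All points counted in $\nu[\square]$ then lie in $\mathcal S_{i+1}\setminus\mathcal S_{i-1}$. Each point is counted by $O(1)$ squares. So for $0<i<2q$,

$$
x_i\le C\delta\big[g+(\nu+\nu')(\mathcal S_{i+1}\setminus\mathcal S_{i-1})\big].
$$

Suppose that $x:=\nu'(\mathcal S_0)-\nu(\mathcal S_{2q})$ is positive. We have

$$
x_i=x+\nu'(\mathcal S_i\setminus\mathcal S_0)+\nu(\mathcal S_{2q}\setminus\mathcal S_i)\in[x,M].
$$

Thus the $\nu'$-mass of $\mathcal S_{i+1}\setminus\mathcal S_{i-1}$ is at most $x_{i+1}$, and its $\nu$-mass is at most $x_{i-1}$. It follows that

$$
x_i\le C\delta g+\tfrac12\max(x_{i-1},x_{i+1}).
$$

Iterating from $i=q$ gives $x\le2C\delta g+2^{-q}M\le\zeta$, where $\zeta:=1/(10g)$. The same argument applies with $\nu$ and $\nu'$ exchanged.

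Let $\mu$ count the eigenvalues of $B$, and let $\mathcal S^\rho$ denote the closed $\rho$-neighborhood of a set $\mathcal S$. Passing from $\mu$ to $\nu$ moves mass by less than $2h$. With $\rho=(20q+2)h\le\eta/100$, we obtain

$$
\nu'(\mathcal S)\le\mu(\mathcal S^\rho)+\zeta,\qquad \mu(\mathcal S)\le\nu'(\mathcal S^\rho)+\zeta \tag{G1}
$$

for every $\mathcal S\subseteq\{z:|z|\le5/2,\ \phi(z)\le\phi_*-3\eta\}$.

**An integer solution.** Call an eigenvalue *deep* if its score is at most $\phi_*-5\eta$. Call a fine point $o$ a *candidate* if

$$
|o|\le2,\qquad \phi(o)\le\phi_*-4\eta,\qquad \nu'(\{o\}^{2\rho})\ge1-\zeta .
$$

Choose a maximal set of candidates at mutual distances above $4\rho$, and call them *centers*. By (G1), every deep eigenvalue has a candidate within $\rho$, and therefore a center within $5\rho$.

Assign every fine point within $6\rho$ of a center to its nearest center. Give each center the $\nu'$-mass assigned to it, plus $\zeta$. This *weight* is at least one. Join centers at distance at most $14\rho$, and root a spanning tree in each component.

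Process each tree from the leaves. A center adds its weight to the amounts received from its children. It keeps the integer part and passes the fractional part to its parent. The root discards its fractional part. The integers kept are the multiplicities in $\Lambda$.

**The matching.** Join a point of $\Lambda$ to an eigenvalue if their distance is at most $21\rho$. We verify Hall's condition from both sides.

First let $\mathcal S$ be a set of centers. A child outside $\mathcal S$ passes in less than one, which is at most its own weight. So $\Lambda(\mathcal S)$ is at most the total weight of $\mathcal S$ and its children. By (G1),

$$
\Lambda(\mathcal S)\le\nu'(\mathcal S^{20\rho})+g\zeta<\mu(\mathcal S^{21\rho})+1 .
$$

Integrality gives $\Lambda(\mathcal S)\le\mu(\mathcal S^{21\rho})$.

Next let $\mathcal S$ be a nonempty set of deep eigenvalues. The fine points within $\rho$ of one such eigenvalue are assigned to centers within $7\rho$ of it. These centers lie in one tree. By splitting $\mathcal S$, we may assume that only one tree is involved.

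Let $\mathcal O$ be the set of centers that receive the fine points of $\mathcal S^\rho$. Its weight is at least $\nu'(\mathcal S^\rho)+\zeta\ge\mu(\mathcal S)$. A parent outside $\mathcal O$ keeps at least what it receives, because its own weight is at least one. Only the root discards anything, and it discards less than one. So $\mathcal O$ and its parents keep more than $\mu(\mathcal S)-1$. They lie in $\mathcal S^{21\rho}$, and integrality gives $\Lambda(\mathcal S^{21\rho})\ge\mu(\mathcal S)$.

Hall's theorem now gives one matching that covers $\Lambda$ and another that covers the deep eigenvalues. By the Mendelsohn–Dulmage theorem [29], a single matching covers both sets. Its edges have length at most $21\rho\le\eta/2$. ∎

## References

[1] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[2] S.-J. Wang, S. Yan, J. Yang, C.-G. Zhou, and X. Fu, IEEE Trans. Image Process. **23**, 920 (2014).

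[3] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, arXiv:2306.09606.

[4] A. Kerzner et al., *A square-root speedup for finding the smallest eigenvalue*, arXiv:2311.04379.

[5] C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla, SIAM J. Comput. **35**, 1310 (2006).

[6] M. Gao, Z. Ji, and Q. Wang, *Quantum approximate k-minimum finding*, arXiv:2412.16586.

[7] X.-M. Zhang, Y. Zhang, W. He, and X. Yuan, arXiv:2401.12091.

[8] G. H. Low and Y. Su, *Quantum eigenvalue processing*, arXiv:2401.06240.

[9] A. M. Dalzell and Y. Su, arXiv:2609.40254.

[10] G. Yang, J. Leng, X. Wu, and L. Lin, arXiv:2603.16214.

[11] M. Fitzsimmons, M. Serry, M. Kumari, and J. Liu, arXiv:2610.41180.

[12] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, arXiv:1912.08805.

[13] R. Shah, N. Srivastava, and E. Zeng, arXiv:2411.19926.

[14] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Proc. STOC (2019), p. 193; arXiv:1806.01838.

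[15] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[17] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[18] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985).

[19] P. Śniady, J. Funct. Anal. **193**, 291 (2002).

[20] M. Vogel and O. Zeitouni, arXiv:2001.09024.

[21] B. C. Hall, *PDE methods in random matrix theory*, arXiv:1910.09274.

[22] J. Sjöstrand and M. Zworski, Ann. Inst. Fourier **57**, 2095 (2007).

[23] D. M. Kane, *A small PRG for polynomial threshold functions of Gaussians*, Proc. FOCS (2011).

[24] A. Cohen, M. A. Davenport, and D. Leviatan, Found. Comput. Math. **13**, 819 (2013).

[25] M. Sodin and B. Tsirelson, Israel J. Math. **152**, 105 (2006).

[26] V. Koltchinskii and K. Lounici, Bernoulli **23**, 110 (2017).

[27] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

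[28] V. Strassen, Ann. Math. Statist. **36**, 423 (1965).

[29] N. S. Mendelsohn and A. L. Dulmage, Canad. J. Math. **10**, 230 (1958).
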